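# Sharp worst-case limits on predicting the winning genotype from short sequencing reads

Claude

*Autonomous unpublished manuscript*

**Table 1**

**Notes**

1. Theoretical results
2. Utility of measuring total growth
3. Practical guidelines and scope
4. Comparisons to related approaches

**References**

## Table 1

**Worst-case cost of identifying a genotype that rises from frequency at least $\eta$ to at least $3/4$ in $H$ generations of deterministic asexual selection**

| | Frequencies only | Frequencies and exact total growth |
|---|---|---|
| Threshold for $\sum\tan\frac{\pi t}{2H}$ over sampling times $t\le\rho H$\* | $\frac2\pi\log\frac1\eta$ | $\frac1\pi\log\frac1\eta$ |
| Fewest timepoints in $[0,\rho H]$\* | $\frac2\pi\cot\frac{\pi\rho}2\,\log\frac1\eta$ | $\frac1\pi\cot\frac{\pi\rho}2\,\log\frac1\eta$ |
| Generations needed if each is sampled\*† | $\frac{2H}\pi\arccos\eta^{1/H}$ | $\frac{2H}\pi\arccos\eta^{1/(2H)}$ |
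| Total reads needed from $[0,\rho H]$ | $\eta^{-4\cot(\pi\rho/2)+o(1)}$ | $\eta^{-2\cot(\pi\rho/2)+o(1)}$ |

Entries are matching upper and lower bounds as $\eta\to0$, with $0<\rho<1$ fixed. Theorems 1 and 2 and Corollary 1 give the conditions on gene length and on the number of timepoints.

\* With noiseless frequencies, up to a factor $1+o(1)$.

† Assuming $\log(1/\eta)=O(H)$ and $\log H=o(\log(1/\eta))$.

## Note 1 | Theoretical results

Shen, Zhao and Liu [1] introduced Evoracle, which infers full-length genotypes and their fitness from short reads of an evolving population. One of its uses is to find "rising stars", fit genotypes that are still rare. Their Lemma 3 identifies the fittest genotype from two timepoints once it is the only genotype with above-average fitness. We ask how much earlier any method can identify it, and at what cost. We answer both questions in the worst case, with sharp constants, for their selection model without mutation.

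Theorem 1 concerns noiseless data. It shows that a timepoint at generation $t$ is worth $\tan(\pi t/2H)$, that these values add, and that identification becomes possible at a sharp threshold. Theorem 2 gives the exact exponent of the sequencing depth. In both theorems the upper bound uses only single-site frequencies, while the lower bound allows reads spanning any fixed fraction of the gene below one. The hard populations have pairwise distinct fitnesses and satisfy the hypothesis of [1, Lemma 3] at generation $H$.

Lemma 1 yields the upper bounds by limiting how well two populations with different winners can agree. Lemmas 2, 3 and 4 yield the lower bounds. Lemma 2 imitates a fast exponential by a signed combination of slower ones. Lemma 3 supplies sets of genotypes that reads cannot tell apart. Lemma 4 combines them into two populations with positive frequencies and matching normalized data.

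### Definitions and setup

Genotypes are strings $g\in\{0,1\}^L$. The recurrence of [1] multiplies each frequency by a fitness $w[g]>0$ and renormalizes. We measure time in units of $H$ generations and call $s[g]=H\log w[g]$ the *growth rate*. With initial abundances $a[g]\ge0$, the solution is

$$x_t[g]=\frac{a[g]e^{s[g]t}}{Z(t)},\qquad Z(t)=\sum_g a[g]e^{s[g]t}.\tag{1}$$

Times are real unless we specify whole generations. Put $\lambda=\log(1/\eta)$. The class $\mathcal P(\eta)$ consists of the populations in which some genotype, the *winner*, has $x_0[g]\ge\eta$ and $x_1[g]\ge3/4$. The observer knows $\eta$ and $H$, but not the genotypes present, their abundances or their fitnesses.

Fix $q\ge2$ and cut the gene into $q$ blocks of nearly equal length. A *site read* reveals one chosen site of a random individual. A *partial read* reveals everything outside one chosen block. It therefore contains any contiguous read of length at most $L-2\lceil L/q\rceil$. Reads are independent and error-free. The matrix $\boldsymbol B$ maps genotype frequencies to the frequencies of all partial-read outcomes.

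We treat two observation models together:

- $k=2$: only reads, or their frequencies, are observed.
- $k=1$: the total growth $Z(t)/Z(0)$ is also observed exactly at the sampled times.

For a finite schedule $T\subset[0,1)$, and for a finite positive measure $\nu$ on $[0,1)$, define

$$\Lambda(T)=\pi\sum_{t\in T}\tan\frac{\pi t}2,\qquad \Lambda(\nu)=\pi\int\tan\frac{\pi t}2\,d\nu(t).$$

Let $S$ be the strip $\{z=u+iv:0\le u\le1\}$. Its Blaschke factors are

$$b_t(z)=\frac{\sin\frac\pi2(z-t)}{\sin\frac\pi2(z+t)}=\frac{\tan\frac{\pi z}2-\tan\frac{\pi t}2}{\tan\frac{\pi z}2+\tan\frac{\pi t}2},\qquad |b_t(z)|^2=1-\frac{2\sin\pi u\,\sin\pi t}{\cosh\pi v-\cos\pi(u+t)}.\tag{2}$$

Thus $|b_t|=1$ on $\partial S$, and $|b_t(u)|\le|b_t(u+iv)|\le1$ on $S$. Write $b_T=\prod_{t\in T}b_t$ and $U^\nu=-\int\log|b_t|\,d\nu(t)$. If $F$ is bounded and analytic on $S$ and vanishes on $T$, the maximum principle gives

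$$|F|\le|b_T|\,\sup_{\partial S}|F|\quad\text{on }S.\tag{3}$$

Let $\mathcal A$ be the Banach algebra of countable real sums $f(t)=\sum_sf_se^{st}$ with finite norm $\|f\|=\sum_s|f_s|\max(1,e^s)$. Write $f^\#=\sum_s|f_s|e^{st}$. Constants $c,C>0$ depend only on the fixed parameters $\rho,q,\varepsilon$.

### Theoretical properties

**Lemma 1 (Populations with different winners cannot agree too well)** *Fix $\rho<1$ and let $\lambda$ be large. Take two populations in $\mathcal P(\eta)$ whose winners differ at a site, and let $y_t,y'_t$ be the frequencies of one allele at that site. There is an entire function $F$, real on $\mathbb R$, with the following properties.*

*(i) $|F|\le1$ on $S$.*

*(ii) $|F(t)|\le|y_t-y_t'|$ for $t\in[0,1]$. For $k=1$, this is asserted only at times when the total growths agree.*

*(iii) If $\nu$ is supported on $[0,\rho]$ and $|F|\le e^{-U^\nu}$ on $S\cap\{u>\rho\}$, then $\Lambda(\nu)\le k\lambda+C\lambda^{1/3}$.*

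**Remarks.** The winners dominate at time 1, and hence along the whole line $u=1$. This fixes the rate at which $F$ winds along that line. Each zero of $F$ uses up part of the winding.

**Proof.** Normalize $Z(0)=Z'(0)=1$. Let $V(t),V'(t)$ be the winners' terms in $Z,Z'$, ordering the populations so that $V(1)\ge V'(1)$. Split $Z=A+\bar A$ and $Z'=A'+\bar A'$, where $A,A'$ collect the carriers of the first winner's allele. Set

$$\Phi=\frac{A\bar A'-A'\bar A}{VV'}\ \ (k=2),\qquad \Phi=\frac{A-A'}V\ \ (k=1),\qquad F(z)=\tfrac12e^{k\lambda(z-1)}\Phi(z).$$

Positive exponential sums are log-convex. Comparing values at $0$ and $1$ shows that, at $u\in[0,1]$, both $Z/V$ and $Z'/V'$ are at most $\frac43e^{\lambda(1-u)}$, and $(A+A')/V$ is at most $2e^{\lambda(1-u)}$. This proves (i). It also proves (ii), because $|y-y'|=|A\bar A'-A'\bar A|/(ZZ')$, which equals $|A-A'|/Z$ when $Z=Z'$.

For (iii), note that $\Phi(1+iv)=1+\sum_sc_se^{isv}$ with real $c_s$. Here $\sum|c_s|\le(4/3)^2-1=7/9$ for $k=2$, and $\sum|c_s|\le2/3$ for $k=1$. In particular $F(1)\ge1/9$. Expanding the logarithm gives

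$$\theta(v):=\arg F(1+iv)=k\lambda v+\sum_s\ell_s\sin sv,\qquad\sum_s|\ell_s|\le\log\tfrac92<2.$$

The sine integral is bounded by 2, so $\int_0^h\theta(r)\,dr/r\le k\lambda h+4$.

Let $\varphi=\log|F|+U^\nu$ and $h=\lambda^{-1/3}<1-\rho$. The function $\varphi$ is subharmonic near the disc $|z-1|\le h$ and harmonic near its vertical diameter. It is nonpositive on the left half of the disc, and $\varphi(1)\ge-\log9$. Reflect the left half evenly across the diameter and apply Jensen's formula:

$$\pi\log9\ \ge\int_{\pi/2}^{3\pi/2}\varphi(1+he^{i\alpha})\,d\alpha-\pi\varphi(1)\ \ge-\int_0^h\!\int_{-r}^r\partial_u\varphi(1+iv)\,dv\,\frac{dr}r.\tag{4}$$

On the diameter, the Cauchy–Riemann equations give $\partial_u\log|F|=\theta'(v)$, and (2) gives

$$-\partial_uU^\nu(1+iv)=\int\frac{\pi\sin\pi t}{\cosh\pi v+\cos\pi t}\,d\nu(t)\ge(1-Ch^2)\Lambda(\nu).$$

The right side of (4) is therefore at least $2h(1-Ch^2)\Lambda(\nu)-2k\lambda h-8$. Hence $(1-Ch^2)\Lambda(\nu)\le k\lambda+8/h$, which proves (iii). ∎

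**Lemma 2 (A schedule cannot resolve growth rates above its value)** *Fix $\rho<1$ and $0<\varepsilon<1$. There is $c>0$ such that the following holds for large $\sigma$. If $T\subset[0,\rho]$, $|T|\le e^{c\sigma}$ and $\Lambda(T)\le(1-\varepsilon)\sigma$, then there is a linear map $R:\mathcal A\to\mathcal A$ of norm at most 1 such that $Rf=f$ on $T$ and all exponents of $Rf$ are at most $\sigma$.*

**Proof.** We first prove the dual statement. Let $p(s)=\sum_{t\in T}c_te^{st}$ satisfy $\sup_s|p(s)|/\max(1,e^s)=1$. We claim that

$$|p(s)|\le\tfrac12e^s\quad\text{for }s\ge\sigma.\tag{5}$$

The rational function $P(z)=\sum_tc_t/(z-t)$ equals $\int_0^\infty p(s)e^{-sz}ds$ for $u>1$, and $-\int_{-\infty}^0p(s)e^{-sz}ds$ for $u<0$. With $\delta=e^{-c\sigma}$, this gives $|P|\le1/\delta$ on the lines $u=-\delta$ and $u=1+\delta$. Put $\tilde z=(z+\delta)/(1+2\delta)$ and $b(z)=b_{\tilde T}(\tilde z)$. The product $Pb$ is bounded and analytic between the two lines, so there $|P|\le1/(\delta|b|)$. Since $|T|\delta\le1$, we also have $\Lambda(\tilde T)\le(1-\varepsilon)\sigma+C$.

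For small $d>0$, equation (2) gives

$$-\log b_t(1-d)=2\operatorname{artanh}\Big(\tan\frac{\pi t}2\tan\frac{\pi d}2\Big)\le(1+Cd^2)\,\pi d\tan\frac{\pi t}2\qquad(t\in\tilde T).$$

Fix $d<(1-\rho)/2$ so small that $b_{\tilde T}(1-d)\ge e^{-(1-\varepsilon/2)d\sigma}$ for large $\sigma$, and take $c=\varepsilon d/4$. Define $u_0$ by $\tilde u_0=1-d$. Then $\rho<u_0\le1-d+\delta$.

Consider the rectangle $-\delta\le u\le u_0$, $|v|\le\sigma$. On its left side $|b|=1$, and on its right side $|b|\ge b(u_0)$. On its horizontal sides $|b|\ge1/2$, by (2) and $\sum_{t\in\tilde T}\sin\pi t\le\Lambda(\tilde T)\le\sigma$. The residue theorem gives $p(s)=\frac1{2\pi i}\oint P(z)e^{sz}dz$ over this rectangle. For $s\ge\sigma$ we obtain

$$|p(s)|e^{-s}\le C\sigma\exp\big(c\sigma+(1-\varepsilon/2)d\sigma-(d-\delta)\sigma\big)\le\tfrac12,$$

which is (5).

Now let $\boldsymbol e(s)=(e^{st})_{t\in T}/\max(1,e^s)$, and let $K$ be the convex hull of $\{\pm\boldsymbol e(s):s\le\sigma\}$. By (5), the supremum normalizing $p$ is unchanged when restricted to $s\le\sigma$. The separation theorem then places $\boldsymbol e(s)$ in $\frac12\overline K$ for every $s>\sigma$. Since $K$ is symmetric and spans $\mathbb R^T$, we have $\frac12\overline K\subset K$. So for $s>\sigma$, the function $e^{st}$ agrees on $T$ with a finite sum that has exponents at most $\sigma$ and norm at most $e^s$. Let $R$ make these replacements and fix all other exponentials. ∎

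**Lemma 3 (Many disjoint sets of genotypes produce the same reads)** *Let $N$ be a power of two, large in terms of $q$, and let each block have $(2^q+1)\log_2N$ sites. The genotypes can be partitioned into $N$ classes, each with two properties.*

*(i) The uniform distribution on the class has the same image under $\boldsymbol B$ as the uniform distribution on all genotypes.*

*(ii) For every genotype $g$, some vector supported on the class, with entries in $\{0,\pm1\}$, has the same image under $\boldsymbol B$ as the point mass at $g$.*

**Proof.** Put $Q=N^{2^q}$ and encode block $i$ as $(\alpha_i,\beta_i)\in\mathbb Z_N\times\mathbb Z_Q$. Choose $\phi:\mathbb Z_Q^q\to\mathbb Z_N$ uniformly at random, and assign $(\alpha,\beta)$ to class $\sum_i\alpha_i+\phi(\beta)$. Any values of $q-1$ blocks have exactly $Q$ completions in each class, which proves (i).

For $g=(\alpha,\beta)$ and nonzero $j\in\mathbb Z_Q$, consider the $2^q$ genotypes $(\alpha,\beta+je)$ with $e\in\{0,1\}^q$. The alternating sum of their point masses is annihilated by $\boldsymbol B$. So (ii) holds for $g$ and a given class if, for some $j$, all those with $e\ne0$ lie in that class. These $Q-1$ events are independent, each with probability $N^{1-2^q}$, so all fail with probability at most $e^{-N/2}$. The number of pairs of a genotype and a class is polynomial in $N$, and a union bound finishes the proof. ∎

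**Lemma 4 (Two populations with different winners and matching data)** *Fix $\rho<1$, $q$ and $0<\varepsilon<1/4$. There are $c,C$ such that the following holds for large $\lambda$. Suppose that $T\subset[0,\rho]$ has $m\le e^{c\lambda}$ points, $\Lambda(T)\le(1-4\varepsilon)k\lambda$ and $L\ge C\log(m+2)$. Then there are two populations, each having at most $(m+2)^C$ genotypes with pairwise distinct growth rates, such that:*

*(i) Their fittest genotypes differ. Each has frequency at least $\eta$ at all $t\ge0$. At $t=1+2\varepsilon$ each has frequency at least $3/4$, and every other growth rate is below the population mean.*

*(ii) Their partial-read frequencies agree on $T$. For $t\in[0,1]$, the Kullback–Leibler divergence between their distributions for one partial read is at most $(m+2)^C|b_T(t)|^2$.*

*(iii) If $k=1$, then $Z\equiv Z'$.*

**Remarks.** For $k=2$, Lemma 2 is available only at twice the growth rates present in the populations. We apply it to a cross-product of the two populations. The difficulty is to distribute the signed correction between them while keeping both positive.

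**Proof.** Take a partition from Lemma 3 with $4m+9\le N\le C(m+1)$, on $L_0=O(\log(m+2))$ sites. Any further sites in each block are held constant. Set

$$\gamma=(1-2\varepsilon)\lambda,\qquad J=2^{L_0+2},\qquad r=\frac1{100J},\qquad\mu=\frac r{100}.$$

Lemma 2 supplies $R$ with $\sigma=k\gamma$. Define

$$V=\mu e^{(1-\varepsilon)\lambda(t-1)},\qquad W=10e^{\gamma(t-1)}.$$

Let $Y$ be a positive sum with $m$ distinct exponents in $(0,1)$ and $\|Y\|\le\mu$.

Let $\boldsymbol\beta_0,\boldsymbol\beta_1,\boldsymbol\beta_2$ be the images under $\boldsymbol B$ of the uniform distribution, the all-zero genotype and the all-one genotype. The first population will have unnormalized read vector

$$Z\boldsymbol\beta_0+D_1(\boldsymbol\beta_1-\boldsymbol\beta_0)+D_2(\boldsymbol\beta_2-\boldsymbol\beta_0).\tag{6}$$

For $k=2$, the second will have the same form with primes.

*Step 1: matching the data.*

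*Case $k=1$.* Take $Z=1+Y+V+J(RV)^\#$, $D_1=V-RV$ and $D_2=0$. After normalization, (6) equals $\boldsymbol\beta_0$ on $T$.

*Case $k=2$.* Consider pairs $h=(h_1,h_2)$ in $\mathcal A$ with exponents at most $2\gamma$ and $\|h_1\|+\|h_2\|\le r$. Split $h_i=f_i+Wf_i'$, where $f_i$ has exponents below $\gamma$ and $f_i'$ has exponents in $[0,\gamma]$. This splitting is linear, with $\|f_i\|\le\|h_i\|$ and $\|f'_i\|\le\|h_i\|/10$. Define

$$\begin{aligned}Z&=1+Y+V+W+J(f_1^\#+f_2^\#),&D_1&=V+f_1,&D_2&=f_2,\\ Z'&=1+Y+V+J\big((f_1')^\#+(f_2')^\#\big),&D_1'&=-f_1',&D_2'&=V-f_2'.\end{aligned}$$

Then $D_iZ'-D_i'Z=h_i+E_i$, where

$$\begin{aligned}E_1&=VZ'+f_1(Z'-1)+f_1'(Z-W),\\ E_2&=-VZ+f_2(Z'-1)+f_2'(Z-W).\end{aligned}$$

We have $\|Z'-1\|\le0.02$ and $\|Z-W\|\le1.02$, so

$$\|E_1\|+\|E_2\|\le12.04\mu+0.122r<r/4.$$

Both $Z$ and $Z'$ are $J$-Lipschitz in $h$. Hence $(E_1,E_2)$ has Lipschitz constant at most $2\mu J+0.122+2rJ<1/4$. The map $h\mapsto(-RE_1,-RE_2)$ is thus a contraction of the ball into itself. At its fixed point, $D_iZ'-D_i'Z=E_i-RE_i$ vanishes on $T$. The two normalized read vectors therefore agree on $T$.

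*Step 2: assigning genotypes.* We describe the first population. For $k=2$ the second is treated identically, with the all-one genotype as its fittest.

Give the all-zero genotype abundance $V(t)$. After removing $V\boldsymbol\beta_1$ and $(1+Y)\boldsymbol\beta_0$ from (6), we are left with a countable sum of terms

$$ae^{st}\big((1-p_1-p_2)\boldsymbol\beta_0+p_1\boldsymbol\beta_1+p_2\boldsymbol\beta_2\big),\qquad a>0,\quad s\le\gamma,\quad|p_1|+|p_2|\le1/J.\tag{7}$$

The Carathéodory–Richter theorem [2] states that an absolutely convergent positive combination of vectors in $\mathbb R^n$ is a positive combination of at most $n$ of them. We may thus keep at most $3(m+2)$ terms, with new coefficients $a$, without changing $Z,D_1,D_2$ on $T\cup\{0,1\}$. The $m+1$ terms of $(1+Y)\boldsymbol\beta_0$ also have the form (7).

Give each term its own class, avoiding the classes of the all-zero and all-one genotypes. By Lemma 3, the vector in parentheses in (7) is the image of a vector on that class whose entries are all at least $\frac34 2^{-L_0}-1/J>0$. Multiply this vector by $a$ to get the initial abundances, and give the whole class growth rate $s$.

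*Step 3: breaking ties.* Consider the linear map from the abundances in the $m$ classes of $Y$ to their unnormalized read vectors on $T$. It is onto $(\operatorname{range}\boldsymbol B)^m$. Indeed, each class spans $\operatorname{range}\boldsymbol B$ by Lemma 3(ii), and a square matrix $(e^{s_it_j})$ with distinct real $s_i$ and distinct real $t_j$ is invertible.

Surjectivity persists under small perturbations. We can therefore perturb the growth rates, other than that of $V$, to make them distinct, and restore the read vectors on $T$ by adjusting these positive abundances. All changes can be made arbitrarily small.

For $k=1$, obtain the second population by complementing the $L_0$ variable sites of every genotype. This preserves $Z$ and $\boldsymbol\beta_0$, which gives (iii) and agreement on $T$.

*Step 4: estimates.* In each population $1/2\le Z\le12$ on $[0,1]$, by the constant term and convexity. The fittest genotype leads all other growth rates by at least $\varepsilon\lambda/2$, so its frequency increases with time. Also $1/\mu\le(m+2)^C$. For small $c$ and large $\lambda$, the initial frequency of the fittest genotype is thus at least $\mu e^{-(1-\varepsilon)\lambda}/12\ge\eta$. The odds against it at time $1+\varepsilon$ are at most $12\mu^{-1}e^{-\varepsilon^2\lambda/2}\le1/3$.

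The function $\log(Z/V)$ is convex, nonnegative, and at most $\log(4/3)$ at $1+\varepsilon$. Its derivative at $1+2\varepsilon$ is therefore at least $-1/\varepsilon$. This derivative is the mean growth rate minus the largest growth rate. Since $1/\varepsilon<\varepsilon\lambda/2$, (i) follows.

Finally, let $A,A'$ be the unnormalized masses of one of the at most $2^{L_0}$ outcomes of a partial read. The constant term ensures $A,A'\ge2^{-L_0-1}$ on $[0,1]$. The function $AZ'-A'Z$ is bounded by $288$ on $S$ and vanishes on $T$. By (3), $|A/Z-A'/Z'|\le C|b_T|$ on $[0,1]$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence proves (ii). ∎

**Theorem 1 (A timepoint at time $t$ is worth $\tan(\pi t/2)$)** *Fix $\rho<1$, $q$ and $0<\varepsilon<1$. There are $c,C$ such that the following holds for large $\lambda$ and every schedule $T\subset[0,\rho]$ with $m$ points.*

*(a) If $\Lambda(T)\ge(1+\varepsilon)k\lambda$, then the exact site frequencies on $T$, with the total growth if $k=1$, determine the winner within $\mathcal P(\eta)$.*

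*(b) If $\Lambda(T)\le(1-\varepsilon)k\lambda$, $m\le\eta^{-c}$ and $L\ge C\log(m+2)$, then two populations in $\mathcal P(\eta)$ have different winners and identical partial-read frequencies on $T$. If $k=1$, they also have identical total growth. Each has at most $(m+2)^C$ genotypes, with pairwise distinct fitnesses. At time 1, every genotype except the winner has below-average fitness.*

**Remarks.** Part (a) does not depend on the number of genotypes or sites. The last property in (b) is the hypothesis of [1, Lemma 3].

**Proof.** (a) Suppose two populations with different winners give the same data. The function $F$ of Lemma 1 then vanishes on $T$, so $|F|\le|b_T|$ by (3). Lemma 1(iii), applied to the counting measure on $T$, gives $\Lambda(T)\le k\lambda+C\lambda^{1/3}$, a contradiction.

(b) For small $\varepsilon'>0$,

$$\Lambda((1+2\varepsilon')T)\le(1+C\varepsilon')\Lambda(T)\le(1-4\varepsilon')k\lambda.$$

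Apply Lemma 4 to the stretched schedule, and rescale time so that $1+2\varepsilon'$ becomes 1. By Jensen's inequality, a below-average growth rate implies a below-average fitness. ∎

**Corollary 1 (Fewest timepoints and earliest identification)** *Suppose frequencies are exact and $\eta\to0$.*

*(a) Fix $0<\rho<1$ and let $L/\log\lambda\to\infty$. The smallest schedule in $[0,\rho]$ that always determines the winner has $(1+o(1))\frac k\pi\lambda\cot\frac{\pi\rho}2$ points.*

*(b) Let $\lambda=O(H)$, $\log H=o(\lambda)$ and $L/\log H\to\infty$. The least $M$ for which generations $0,1,\dots,M$ always determine the winner is $(1+o(1))M_*$, where*

$$M_*=\frac{2H}\pi\arccos\eta^{k/(2H)}.$$

**Remarks.** When $H/\lambda\to\infty$, we have $M_*\sim\frac2\pi\sqrt{kH\lambda}$. Exact data then reveal the winner after a vanishing fraction of the $H$ generations.

**Proof.** Each timepoint contributes at most $\pi\tan(\pi\rho/2)$ to $\Lambda$, and timepoints near $\rho$ nearly attain this. So (a) follows from Theorem 1.

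For (b), the value of the schedule lies between $I(M)$ and $I(M+1)$, where

$$I(M)=\int_0^M\pi\tan\frac{\pi x}{2H}\,dx=-2H\log\cos\frac{\pi M}{2H}.$$

This function is convex, with $I(0)=0$ and $I(M_*)=k\lambda$. Also $M_*\to\infty$, and $M_*/H$ is bounded away from 1. Apply Theorem 1 at integers near $(1\pm2\varepsilon)M_*$ and let $\varepsilon\to0$. ∎

**Theorem 2 (The sequencing depth has a cotangent exponent)** *Fix $0<\rho<1$ and $q$. Let $\eta\to0$ with $L/\log\lambda\to\infty$ and $\log L=o(\lambda)$. The least number of reads from times in $[0,\rho]$ that identifies the winner with probability at least $2/3$, for every population in $\mathcal P(\eta)$, is*

$$\eta^{-2k\cot(\pi\rho/2)+o(1)}.$$

*Nonadaptive site reads attain this bound, and adaptively chosen partial reads cannot improve it. If $H/\lambda\to\infty$, the result also holds with sampling restricted to whole generations.*

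**Remarks.** The hard populations have only $\lambda^{O(1)}$ genotypes. They again have distinct fitnesses and satisfy the hypothesis of [1, Lemma 3] at time 1.

**Proof.** Put $\tau=\tan(\pi\rho/2)$ and define $t(\theta)\in(0,\rho]$ by $\tan(\pi t(\theta)/2)=\tau/\cosh\theta$. Let $\psi(\theta)=\log|\coth(\theta/2)|$. Then (2) and termwise integration give

$$-\log|b_{t(\theta)}(t(\alpha))|=\psi(\alpha-\theta)+\psi(\alpha+\theta),\qquad\int_0^\infty\psi=\frac{\pi^2}4.\tag{8}$$

Fix a small $\varepsilon>0$.

*Upper bound.* Let $\nu$ be the image under $t(\cdot)$ of the measure $2\pi^{-2}d\theta$ on $[0,\Theta]$. By (8), $U^\nu\le1$ on $(0,\rho]$. The function $U^\nu$ decreases on $[\rho,1]$ and satisfies $U^\nu(u+iv)\le U^\nu(u)$, so $U^\nu\le1$ throughout $S$. As $\Theta\to\infty$, $\Lambda(\nu)\to\tau$. Fix $\Theta$ with $\Lambda(\nu)\ge\tau/(1+\varepsilon)$, and set

$$K=[t(\Theta),\rho],\qquad\kappa=(1+2\varepsilon)k\lambda/\tau,\qquad\xi=e^{-\kappa-2\varepsilon\lambda}.$$

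Sample at the multiples of $\Delta$ in $[0,\rho]$, where $\lambda^{-2}\le\Delta=o(1/\lambda)$. If $H/\lambda\to\infty$, we can take $\Delta$ to be a multiple of $1/H$. By Hoeffding's inequality, $O(L\lambda^2\xi^{-2}\log(L\lambda))$ site reads estimate all site frequencies at all these times within $\xi$, with probability at least $2/3$. Output the winner of any population in $\mathcal P(\eta)$ that matches the estimates within $\xi$, and matches the total growth if $k=1$.

Suppose the estimates are accurate but the output is wrong. Lemma 1 gives a function with $|F|\le2\xi$ on the grid. For $t\in K$, interpolate $F$ at $n_0=\lceil\varepsilon\lambda\rceil$ consecutive grid points whose span is within $\Delta$ of $t$. The $j$th Lagrange coefficient at $t$ has modulus at most $n_0\binom{n_0-1}j$, so the moduli sum to at most $4^{n_0}$. Cauchy's estimate gives $|F^{(n_0)}|/n_0!\le C^{n_0}$ near $K$. Since $n_0\Delta\to0$,

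$$|F(t)|\le2\xi\,4^{n_0}+(Cn_0\Delta)^{n_0}\le e^{-\kappa}\qquad(t\in K).$$

The maximum principle on $S\setminus K$ now gives $\log|F|+\kappa U^\nu\le0$. But $\Lambda(\kappa\nu)\ge\frac{1+2\varepsilon}{1+\varepsilon}k\lambda$, contradicting Lemma 1(iii). Letting $\varepsilon\to0$ proves the upper bound.

*Lower bound.* Change time by $t\mapsto\varepsilon+(1+\varepsilon)t$. The experiment now runs over $[\varepsilon,1+2\varepsilon]$, and reads come from $[\varepsilon,\rho']$ with $\rho'=\varepsilon+(1+\varepsilon)\rho<1$. Define $\tau$ and $t(\theta)$ using $\rho'$, and define $\alpha_0\ge0$ by $t(\alpha_0)=\varepsilon$. For a large constant $\Theta$, set

$$\frac{\pi^2\tau}{2d}=(1-5\varepsilon)k\lambda,\qquad m=\lceil\Theta/d\rceil,\qquad T=\{t((j-\tfrac12)d):1\le j\le m\}.$$

Then $m=O(\lambda)$ and $\Lambda(T)\le\pi\tau(1+\frac\pi{2d})\le(1-4\varepsilon)k\lambda$. Take the two populations of Lemma 4. In the original time scale, both belong to $\mathcal P(\eta)$.

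For $0\le\alpha\le\alpha_0$, equation (8) and the monotonicity of $\psi$ on $(0,\infty)$ give

$$-\log|b_T(t(\alpha))|=\sum_{j=1-m}^m\psi\big(\alpha-(j-\tfrac12)d\big)\ge\frac2d\int_d^{\Theta-\alpha_0-d}\psi\ \ge(1-\varepsilon)\frac{\pi^2}{2d}\ge\frac{(1-6\varepsilon)k\lambda}\tau.$$

By Lemma 4(ii), every available read has divergence at most $\lambda^{O(1)}\eta^{2(1-6\varepsilon)k/\tau}$. For $k=1$, the total growth is the same in both populations. By the chain rule, $n$ adaptively chosen reads have divergence at most $n$ times this bound. Success probability $2/3$ on both populations requires divergence at least $2/9$, by Pinsker's inequality. Letting $\varepsilon\to0$ completes the proof. ∎

## Note 2 | Utility of measuring total growth

Sequencing reports proportions and discards the denominator $Z(t)$ in (1). The two columns of Table 1 measure the cost of that loss. Supplying this one number exactly at each timepoint halves both the required number of noiseless timepoints and the depth exponent. For an experiment stopped at generation $H/2$, the worst-case depth falls from $\eta^{-4+o(1)}$ to $\eta^{-2+o(1)}$.

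Longer reads have no comparable effect in the worst case. Extending reads from one site to 99% of the gene changes no entry of Table 1. In contrast, exact full-length frequencies at two timepoints determine all relative fitnesses [1, Lemma 4].

## Note 3 | Practical guidelines and scope

**Placement of timepoints.** Shen et al. advise denser sampling late in a campaign. Theorem 1 gives a quantitative reason that applies even under constant selection. With exact data, a timepoint at $0.9H$ is worth about six timepoints at $0.5H$, or about forty at $0.1H$.

**Scope.** The results are asymptotic, and the factors hidden in $\eta^{o(1)}$ can be large, especially for large $q$. The lower bounds use specially constructed populations with unrestricted epistasis. They are compatible with the good performance that Evoracle shows on experimental data. The upper bounds assume constant fitness and no mutation, drift or sequencing error. They show that the data suffice, and we do not claim an efficient algorithm. We also do not address the conjecture in [1] that the entire population is identifiable.

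## Note 4 | Comparisons to related approaches

**Inference in evolving populations.** The closest earlier result is [1, Lemma 3], a sufficient condition for identification from noiseless data. Illingworth [3] infers fitness from short reads by maximum likelihood. Deatherage and Barrick [4] use deep sequencing to find beneficial mutations while they are rare. We know of no earlier matching bounds for early identification of the winner. Kim et al. [5] prove lower bounds for a different problem about exponential mixtures, the inference of demographic history, with cost exponential in the number of components.

**Analytic extrapolation.** Power laws for noisy analytic continuation are well established [6]. Brown and Grabovsky [7] found the sharp exponent $\frac2\pi\arcsin\rho$ for extrapolating a completely monotone function from $[0,\rho]$ to 1. Equation (8) describes the same slit geometry after a conformal map.

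When both winners are fittest, the corresponding half-plane estimate applies to the cross-product in Lemma 1. It gives an upper bound with $\pi/(2\arcsin\rho)$ in place of $\cot(\pi\rho/2)$. That exponent is three times too large at $\rho=1/2$, and it does not tend to zero as $\rho\to1$. Our sharp constants come from the winding argument in Lemma 1 and the nonlinear construction in Lemma 4.

**Sources of the techniques.** Lemma 2 is dual to a restricted-range inequality of the kind studied by Mhaskar and Saff [8]. Its use of contour integrals and Blaschke products follows Newman's work on Müntz polynomials [9]. Polyanskiy, Suresh and Wu [10] combined duality, complex analysis and two-point tests to obtain sample complexities in population recovery. The square root in Corollary 1 parallels the advantage of the Lanczos method over power iteration [11], with selection acting as the power iteration.
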